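\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A Short Proof of the Delay Bound for Sequential Spectrum Sensing Based on Level-triggered Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Yilmaz, Moustakides and Wang, which bounds the extra sensing delay of a decentralized sequential probability ratio test based on level-triggered sampling. The messages of all users are arranged in a single sequence in which every term is, given the past, a quantized log-likelihood ratio. One convexity inequality then controls both the threshold and the number of messages, and no asynchronous version of Wald's identity is needed. Under the boundedness and symmetry assumptions of the original paper we obtain its bound with the same constants, for any number of bits and with explicit remainders. Without symmetry the same proof gives the same leading term and an additive constant that is larger by a factor of less than two. The argument also avoids a step of the original proof that is incorrect as stated.
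\end{abstract}

\section{Introduction}

In cooperative spectrum sensing, several secondary users (SUs) observe a frequency band and report to a fusion center (FC), which must decide whether a primary user is active. If the FC saw all the data, the fastest decision would be given by the sequential probability ratio test (SPRT) \cite{Wald47,Wald48}. Since the reporting channel is narrow, each SU can instead send a short message whenever its log-likelihood ratio (LLR) has moved by a prescribed amount. This is called level-triggered sampling.

A test of this kind was proposed by Hussain \cite{Hussain} and analyzed by Fellouris and Moustakides \cite{FM}. Yilmaz, Moustakides and Wang \cite{YMW} added a randomized quantization of the overshoots and called the result the randomized level-triggered SPRT (RLT-SPRT). Their main result \cite[Theorem 2]{YMW} bounds its delay relative to the centralized SPRT. The proof uses six lemmas and a corollary. It counts the messages of each SU separately through an asynchronous Wald identity imported from \cite[Lemma 3]{FM}, and it estimates the information in a message by a two-region minimization over the local error probabilities. Later work treats noisy channels, again with a separate count for each sensor \cite{YMW13}, and encodes the same randomized quantizer in time \cite{YW}. We know of no shorter proof of the theorem.

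In this paper we derive the theorem from two elementary lemmas. The first compares one message with a two-valued LLR, by means of a chord of a convex function. The second merges the $K$ asynchronous streams into one adapted sequence, to which ordinary optional stopping applies. Several ingredients are borrowed. The chord argument is the classical one from the comparison of experiments \cite{Blackwell}. Looking one message ahead at each sensor is the idea behind \cite[Lemma 3]{FM} and \cite[Sec.~IV-B]{YMW13}. Lowering the exponent of a likelihood ratio to absorb quantization error is done in \cite[Lemma 3]{YMW} for the uniformly sampled test.

Section II sets up the model and the two tests. Section III states the theorem and compares its proof and hypotheses with those of \cite{YMW}. Section IV contains closing remarks, and the proof is in the Appendix. Numbered statements of \cite{YMW} refer to its arXiv version.

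\section{Problem Formulation and Background}

\subsection{Spectrum Sensing via SPRT}

There are $K$ SUs and two hypotheses $\Hyp_0,\Hyp_1$, with probabilities $\Pro_i$ and expectations $\Exp_i$. The observations are independent across SUs and i.i.d.\ in time. Their laws may differ from one SU to another. Let $l_t^k$ be the LLR of the observation of SU $k$ at time $t$. As in \cite{YMW}, we assume
\begin{equation}
|l_t^k|<\phi<\infty .
\label{eq:phi}
\end{equation}
An SU whose LLR vanishes identically never transmits and can be discarded, so we assume there is none. Put
\[
L_t^k=\sum_{u=1}^t l_u^k,\qquad L_t=\sum_{k=1}^K L_t^k,\qquad \I_i=\frac1K\,|\Exp_i[L_1]| .
\]

Let $\cS$ be the stopping time of the centralized SPRT, with false alarm probability $\alpha$ and miss probability $\beta$. We need two classical facts about it. The first is the Wald--Wolfowitz theorem \cite{Wald48}: any test with finite mean delays and no larger error probabilities has mean delay at least $\Exp_i[\cS]$ under $\Hyp_i$, $i=0,1$. The second is Wald's lower bound \cite{Wald47},
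\begin{equation}
K\I_1\Exp_1[\cS]=\Exp_1[L_{\cS}]\ge(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha}\ge|\log\alpha|-o(1).
\label{eq:lower}
\end{equation}
The equality is Wald's identity. The first inequality is Jensen's inequality on each of the two decision events $D$, where $\Exp_1[e^{-L_{\cS}};D]=\Pro_0(D)$. The last holds when $\alpha,\beta\to0$ at the same rate, because then $\beta|\log\alpha|\to0$.

\subsection{Level-triggered Sampling and RLT-SPRT}

Fix $\Delta>0$ and an integer $\hat r\ge0$, and write
\[
W=\Delta+\phi,\qquad \epsilon=\frac{\phi}{\max\{\hat r,1\}} .
\]
Each SU works in \emph{cycles}. A cycle ends as soon as the LLR accumulated during it leaves $(-\Delta,\Delta)$, and the next one then begins. Denote the length of a cycle by $\tau$ and its accumulated LLR by $\lambda$. The overshoot $q=|\lambda|-\Delta$ lies in $[0,\phi)$. Since $\tau$ is a stopping time that is finite under both hypotheses, Wald's likelihood ratio identity gives
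\begin{equation}
\Exp_1[f(\tau,\lambda)]=\Exp_0[e^{\lambda}f(\tau,\lambda)]\qquad\text{for all bounded } f.
\label{eq:LR}
\end{equation}

At the end of the cycle the SU sends the message $\hat\lambda=\operatorname{sign}(\lambda)(\Delta+\hat q)$. In the one-bit scheme, $\hat r=0$, one takes $\hat q=0$. For $\hat r\ge1$, $\hat q$ is one of the two multiples of $\epsilon$ adjacent to $q$. It is drawn by independent randomization, with the probabilities for which $\Exp[e^{\hat q}\,|\,q]=e^q$; this is the rule of \cite[Sec.~III-C]{YMW}. In all cases $|\hat\lambda|\le W$, $|\hat\lambda-\lambda|\le\epsilon$, and
\begin{equation}
\Exp[e^{\hat q-q}\,|\,q]\le1,\qquad \Exp[e^{q-\hat q}\,|\,q]\le1+c\epsilon^2,\qquad\text{where } c=\frac{e^\phi-1}{\phi^2}>1 .
\label{eq:quant}
\end{equation}
Indeed, for $\hat r=0$ we have $1+c\epsilon^2=e^\phi$. For $\hat r\ge1$ the first expectation equals $1$, and the sum of the two is at most $2\cosh\epsilon\le2+2(\cosh\phi-1)\epsilon^2/\phi^2\le2+c\epsilon^2$.

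The FC reads the messages one at a time. Simultaneous messages are read according to an ordering of the SUs, fixed or random, that does not depend on the data or the hypothesis. Let $V_n$ be the sum of the first $n$ messages. Given thresholds $\hat A,\hat B>0$, let
\[
\cN=\inf\{n: V_n\notin(-\hat B,\hat A)\}.
\]
RLT-SPRT stops at the time $\hat{\cS}$ at which message $\cN$ is sent, and selects $\Hyp_1$ exactly when $V_{\cN}\ge\hat A$. As in \cite{YMW}, the thresholds are chosen so that its error probabilities equal $\alpha$ and $\beta$. In the analysis we let the SUs continue forever, so that $V_n$ is defined for every $n$.

\subsection{The Symmetry Assumption}

In \cite[Sec.~III-A]{YMW} the LLR of each observation is assumed to be symmetric under the two hypotheses, so that the mean sampling period does not depend on which one is true. We read this as saying that $l_t^k$ under $\Hyp_1$ has the law of $-l_t^k$ under $\Hyp_0$. The wording there could also mean that each of the two laws is symmetric about its own mean, but no model satisfying \eqref{eq:phi} has that property: the midpoint of their common support would equal both means, which have opposite signs.

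Because the interval $(-\Delta,\Delta)$ is symmetric, the assumption implies the following condition, which is all that we use of it.
\begin{quote}
(S)\quad At each SU, the cycle length $\tau$ has the same law under $\Hyp_0$ and $\Hyp_1$.
\end{quote}

\section{Performance Analysis}

\subsection{Analysis of RLT-SPRT}

Define
\[
\mu=\Delta\tanh\Big(\frac\Delta2\Big),\qquad \rho=\frac{\epsilon}{\mu},\qquad
j=\begin{cases}0,&\text{if (S) holds},\\ K-1,&\text{otherwise}.\end{cases}
\]
Following \cite{YMW}, $o_{\Delta,\hat r}(1)$ denotes a term that vanishes as $\hat r$, $\Delta$, or both grow. In each of these regimes $\rho\to0$, and our terms of this type are all $O(\rho)$. We write $\gamma_1=\alpha$ and $\gamma_0=\beta$.

\begin{thm}\label{th:main}
If $8c\rho^2\le1$, then for $i=0,1$,
\begin{equation}
K\I_i\Exp_i[\hat{\cS}]\le\frac{|\log\gamma_i|}{(1-\rho)(1-4c\rho^2)}+KW+\frac{jW+K(2\phi+1)\rho}{1-\rho}.
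\label{eq:explicit}
\end{equation}
Consequently, if (S) holds and $\alpha,\beta\to0$ at the same rate, then
\begin{equation}
0\le\Exp_i[\hat{\cS}]-\Exp_i[\cS]\le
\frac{|\log\gamma_i|}{K\I_i\Delta\tanh(\frac\Delta2)}\,\frac{\phi}{\max\{\hat r,1\}}\{1+o_{\Delta,\hat r}(1)\}
+\frac{\Delta+\phi}{\I_i}+o_{\Delta,\hat r}(1)+o_{\gamma_i}(1).
\label{eq:main}
\end{equation}
Without (S), \eqref{eq:main} holds with the term $(\Delta+\phi)/\I_i$ multiplied by $2-\frac1K+o_{\Delta,\hat r}(1)$.
\end{thm}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Inequality \eqref{eq:main} is \cite[Theorem 2]{YMW}. The two optimality properties deduced from it in \cite{YMW} follow whether or not (S) holds. If $\Delta$ is fixed and $\hat r$ grows at least in proportion to $|\log\alpha|$, then $\Exp_i[\hat{\cS}]-\Exp_i[\cS]$ stays bounded (order-2 optimality). If $\hat r$ is fixed and $\Delta\to\infty$ with $\Delta=o(|\log\alpha|)$, then $\Exp_i[\hat{\cS}]/\Exp_i[\cS]\to1$ (order-1 optimality).

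\subsection{Comparisons}

Nothing in this subsection is used in the proof. Lemma~\ref{lem:one} below does the work of Lemmas 1 and 7 of \cite{YMW}. Lemma~\ref{lem:list} replaces Lemmas 4 and 6 and Corollary 1 there. The two proofs also differ at the following points.

\textit{\underline{The quantizer}}: Lemma 1 of \cite{YMW} asserts that $\Exp[e^{\hat q}\,|\,q]\le e^{q}$ and $\Exp[e^{-\hat q}\,|\,q]\le e^{-q}$ hold together. The first is an equality, so by strict convexity the second fails whenever $q$ is not a quantization level. The bound $\hat A\le|\log\alpha|$ of \cite[Lemma 5]{YMW} rests on this assertion. We use \eqref{eq:quant} instead. The price is the factor $1-4c\rho^2$ in \eqref{eq:explicit}, which is of too high an order to affect \eqref{eq:main}.

\textit{\underline{The role of symmetry}}: The proof in \cite{YMW} does not invoke its symmetry assumption. However, message times can carry information about the hypothesis, as noted in \cite{FM}. The following example shows that the non-asymptotic inequality which ends that proof is false for general asymmetric models, and so is \eqref{eq:explicit} with $j=0$.

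Let $a$ be a large integer, $m=10a+1$ and $K=2m-1$. Let every $l_t^k$ take the values $4a$ and $-a$. Then
\[
p=\Pro_0(l_t^k=4a)=\frac{1-e^{-a}}{e^{4a}-e^{-a}},\qquad \Pro_1(l_t^k=4a)\ge1-e^{-a}.
\]
Take $\Delta=\phi=4a+K^{-2}$, $\hat r=\lceil e^{3a}\rceil$ and $\hat A=\hat B=8aK+4a$. Under $\Hyp_1$, with probability at least $1-4Ke^{-a}$, all LLRs up to time $4$ equal $4a$, and then $\hat{\cS}=4$. Hence $K\I_1\Exp_1[\hat{\cS}]\ge16aK-o(1)$ as $a\to\infty$.

Now suppose that $m$ SUs see $4a$ four times and the others see $-a$ four times. The latter stay silent, while the former send $K+1$ messages, each within $\epsilon$ of $8a$. The FC therefore selects $\Hyp_1$, and
\[
\alpha\ge\binom Km p^{4m}(1-p)^{4(m-1)}\ge\frac{2^K}{K+1}\,e^{-8a(K+1)}\{1-o(1)\}.
\]
Thus $|\log\alpha|\le8aK-5a$ for large $a$. Since $KW=8aK+o(1)$, we get
\[
K\I_1\Exp_1[\hat{\cS}]\ge|\log\alpha|+KW+4a,
\]
although all the terms due to quantization tend to zero.

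In this example the model varies with $a$. We do not know whether the asymptotic bound \eqref{eq:main} keeps its exact additive constant for every fixed asymmetric model.

\section{Conclusion}

We have proved the delay bound for RLT-SPRT, with its original constants and under its original assumptions, from one convexity inequality and one ordering of the messages. The proof gives a non-asymptotic inequality and covers the one-bit scheme. It also shows that symmetry is needed at most for the value of the additive constant, and not for order-1 or order-2 optimality.

\section*{Appendix}

Put $\theta=1-4c\rho^2$. The hypothesis $8c\rho^2\le1$ gives $\frac12\le\theta<1$ and $\rho<1$. The first lemma concerns a single message.

\begin{lem}\label{lem:one}
Let $\lambda$ satisfy $\Delta\le|\lambda|<W$ and $\Exp_1[f(\lambda)]=\Exp_0[e^\lambda f(\lambda)]$ for all bounded $f$, and let $\hat\lambda$ be its quantized value. Then
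\[
\Exp_1[\hat\lambda]\ge\mu-\epsilon,\qquad \Exp_0[e^{\theta\hat\lambda}]\le1 .
\]
\end{lem}

\begin{IEEEproof}
Under $\Pro_0$ the variable $z=e^\lambda$ has mean $1$ and avoids the interval $(e^{-\Delta},e^\Delta)$. Outside this interval, a convex function $g$ lies above the line that meets its graph at $e^{-\Delta}$ and $e^{\Delta}$. The mean of that line at $z$ is its value at $1$, so
\[
\Exp_0[g(z)]\ge\frac{g(e^\Delta)+e^\Delta g(e^{-\Delta})}{1+e^\Delta}.
\]
The choice $g(z)=z\log z$ gives $\Exp_1[\lambda]\ge\mu$, which proves the first claim. The choice $g(z)=-z^\theta$ gives
\[
\Exp_0[e^{\theta\lambda}]\le\frac{e^{\theta\Delta}+e^{(1-\theta)\Delta}}{1+e^\Delta}
=1-\frac{2\sinh\frac{\theta\Delta}2\,\sinh\frac{(1-\theta)\Delta}2}{\cosh\frac\Delta2}
\le1-\frac{\theta(1-\theta)\Delta^2}{2}\,e^{-\Delta/2}
\le1-c\epsilon^2e^{-\Delta/2},
\]
where the last step uses $\theta\ge\frac12$ and $\rho\Delta\ge\epsilon$. By Jensen's inequality and \eqref{eq:quant}, $\Exp[e^{\theta\hat\lambda}\,|\,\lambda]$ is at most $e^{\theta\lambda}$ if $\lambda>0$, and at most $(1+c\epsilon^2)e^{\theta\lambda}$ if $\lambda<0$. In the latter case $e^{\theta\lambda}\le e^{-\Delta/2}$. Hence $\Exp_0[e^{\theta\hat\lambda}]\le\Exp_0[e^{\theta\lambda}]+c\epsilon^2e^{-\Delta/2}\le1$.
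\end{IEEEproof}

The second lemma removes the asynchrony. From now on we treat the rule for ordering simultaneous messages as fixed. If it is random, we condition on it and average the estimates \eqref{eq:alpha}, \eqref{eq:count} and \eqref{eq:delay} below.

\begin{lem}\label{lem:list}
The cycles of all SUs can be put in one list, with messages $\hat\lambda_1,\hat\lambda_2,\ldots$ adapted to a filtration $\{\cG_m\}$, so that
\begin{equation}
\Exp_1[\hat\lambda_m\,|\,\cG_{m-1}]\ge\mu-\epsilon,\qquad \Exp_0[e^{\theta\hat\lambda_m}\,|\,\cG_{m-1}]\le1,
\label{eq:mart}
\end{equation}
and the partial sums $U_m=\hat\lambda_1+\cdots+\hat\lambda_m$ satisfy
\begin{equation}
|U_{n+j}-V_n|\le jW\qquad\text{for all } n\ge1.
\label{eq:lag}
\end{equation}
\end{lem}

\begin{IEEEproof}
Under each hypothesis the cycles are independent, and those of any one SU are identically distributed.

Suppose that (S) holds. List the cycles in the order in which the FC reads them, so that $U_n=V_n$. Let $\cG_m$ be generated by $\hat\lambda_1,\ldots,\hat\lambda_m$ and by the lengths of \emph{all} cycles of all SUs. The lengths determine the list. Given the lengths, the cycles remain independent, and a cycle of length $t$ has its original law conditioned on $\tau=t$. Restrict \eqref{eq:LR} to $\{\tau=t\}$ and divide by $\Pro_1(\tau=t)=\Pro_0(\tau=t)$. This shows that Lemma~\ref{lem:one} applies to the conditional laws, which gives \eqref{eq:mart}.

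Without (S), list the cycles in the order in which they \emph{start}. The first $K$ entries are the first cycles of the $K$ SUs, and entry $K+n$ is the next cycle of the SU that sent message $n$. Let $\cG_m$ be generated by the owners, lengths and messages of the first $m$ entries. By induction on $n$, the first $K+n-1$ entries consist of the first $n-1$ cycles read by the FC and one further cycle of each SU. Message $n$ comes from whichever of these $K$ further cycles ends first, with ties broken by the fixed rule. It follows that the owner of entry $m$ is $\cG_{m-1}$-measurable. Given $\cG_{m-1}$, entry $m$ is thus a fresh cycle of a known SU, and \eqref{eq:mart} follows from \eqref{eq:LR} and Lemma~\ref{lem:one}. It also follows that $U_{n+K-1}-V_n$ is a sum of $K-1$ messages, which gives \eqref{eq:lag}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Exchanging the hypotheses changes the sign of every LLR and every message, so it suffices to treat $i=1$.

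\emph{The threshold.} By \eqref{eq:mart}, $e^{\theta U_m}$ is a positive $\Pro_0$-supermartingale that starts at $1$. By \eqref{eq:lag}, a decision for $\Hyp_1$ forces $\sup_mU_m\ge\hat A-jW$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}
\alpha\le e^{-\theta(\hat A-jW)},\qquad\text{that is,}\qquad \hat A\le\frac{|\log\alpha|}{\theta}+jW .
\label{eq:alpha}
\end{equation}

\emph{The number of messages.} Let $\nu=\inf\{m:U_m\ge\hat A+jW\}$. The steps of $U$ are at most $W$, so $\nu>j$ and $U_{m\wedge\nu}\le\hat A+(j+1)W$. By \eqref{eq:mart}, $U_m-(\mu-\epsilon)m$ is a $\Pro_1$-submartingale. Stopping it at $m\wedge\nu$ and letting $m\to\infty$ yields
\[
(\mu-\epsilon)\Exp_1[\nu]\le\hat A+(j+1)W .
\]
By \eqref{eq:lag}, $V_{\nu-j}\ge\hat A$, so $\cN-1\le\nu-(j+1)$. Moreover $W-\mu+\epsilon\le2\phi+1$, because $\Delta-\mu=2\Delta/(e^\Delta+1)\le1$. Therefore
\begin{equation}
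\epsilon\,\Exp_1[\cN-1]\le\frac{\epsilon}{\mu-\epsilon}\big\{\hat A+(j+1)(W-\mu+\epsilon)\big\}\le\frac{\rho}{1-\rho}\big\{\hat A+K(2\phi+1)\big\}.
\label{eq:count}
\end{equation}

\emph{The delay.} Let $1\le t\le\hat{\cS}$. The messages sent strictly before time $t$ are the first $n$ messages, for some $n\le\cN-1$. Their sum $V_n$ is below $\hat A$, so the exact LLRs of their cycles add up to at most $\hat A+\epsilon(\cN-1)$. The rest of $L_t$ comes from the current cycle of each SU, whose accumulated LLR is below $\Delta$ at time $t-1$ and hence below $W$ at time $t$. Thus
\[
L_t\le\hat A+\epsilon(\cN-1)+KW\qquad\text{for } 1\le t\le\hat{\cS}.
\]
Apply Wald's identity to $L$ at the bounded stopping time $\hat{\cS}\wedge u$, let $u\to\infty$, and use \eqref{eq:count}:
\begin{equation}
K\I_1\Exp_1[\hat{\cS}]\le\hat A+\epsilon\,\Exp_1[\cN-1]+KW\le KW+\frac{\hat A+K(2\phi+1)\rho}{1-\rho}.
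\label{eq:delay}
\end{equation}
Substituting \eqref{eq:alpha} proves \eqref{eq:explicit}.

Finally, $(1-\rho)^{-1}(1-4c\rho^2)^{-1}=1+\rho\{1+O(\rho)\}$. Subtracting \eqref{eq:lower} from \eqref{eq:explicit} and dividing by $K\I_1$ gives
\[
\Exp_1[\hat{\cS}]-\Exp_1[\cS]\le\frac{\rho\,|\log\alpha|}{K\I_1}\{1+O(\rho)\}+\frac{W}{\I_1}\Big\{1+\frac{j}{K(1-\rho)}\Big\}+O(\rho)+o_\alpha(1).
\]
For $j=0$ this is the upper bound in \eqref{eq:main}, and for $j=K-1$ it is the last assertion of the theorem. The lower bound in \eqref{eq:main} is the Wald--Wolfowitz theorem.
\end{IEEEproof}

\end{document}
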